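# FINITENESS THRESHOLDS FOR $r$-SINGULAR VECTOR TUPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$-singular vector tuples of a tensor are the critical points of its least squares approximation by $r$ decomposable terms. Qi and Comon stated that a generic tensor has finitely many, all simple, when the Segre variety is not $r$-defective. We show that this fails even for tuples whose sum has rank $r$, and we prove two replacements. In any order $n\ge3$, if $r$ is smaller than every dimension, a generic tensor has finitely many such tuples, all simple. In order three it has infinitely many when $r$ equals the smallest dimension. For generic $d\times\dots\times d$ tensors, the tuples with pairwise non-proportional terms are finite in number and simple if $r\le(2n)^{-n}d^{\lfloor (n-3)/2\rfloor}$, and infinite in number if $r\ge d^{\lfloor n/2\rfloor}+nd^2/2$. In both ranges of finiteness, a best rank-$r$ approximation of a generic real tensor, when it exists, has a unique decomposition and is a nondegenerate minimum.

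## 1. INTRODUCTION

Algorithms for low-rank tensor approximation search among tuples of decomposable tensors. They can stop at any critical tuple, including one at which the parametrization of the low-rank tensors degenerates. We ask for which ranks generic data make the critical tuples isolated and nondegenerate.

**1.1. Definitions and notation.** Let $n\ge3$, $2\le d_1\le\dots\le d_n$, $V_i=\mathbb C^{d_i}$ and $V=\bigotimes_iV_i$. Put $N=\prod_i d_i$ and $D=\sum_i(d_i-1)$. The standard bilinear form $\langle\,,\rangle$ identifies $V$ with $V^*$. *Generic* means outside a proper algebraic subset.

Let $S$ be the variety of nonzero decomposable tensors. For $x_j=u_{1,j}\otimes\dots\otimes u_{n,j}\in S$, we write $x_j^{\hat\imath}$ for the product without the factor of mode $i$. The Lie algebra $\mathfrak g=\bigoplus_i\operatorname{End}(V_i)$ acts on $V$. The space $\mathfrak g^kx$ is spanned by the decomposable tensors that differ from $x$ in at most $k$ factors. In particular $\mathfrak gx$ is the tangent space of $S$ at $x$, of dimension $D+1$. A form $R\in V^*$ is *singular at* $x$ if $R(\mathfrak gx)=0$.

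**Definition 1.** A tuple $(x_1,\dots,x_r)\in S^r$ with sum $X$ is an *$r$-singular tuple* of $T$ if $T-X$ is singular at every $x_j$. Equivalently, it is a critical point of $\langle T-X,T-X\rangle$ on $S^r$. It is *simple* if this critical point is nondegenerate.

This is [15, Definition 22], taken up to rescaling of the factors within each term. The normalized tuples of [15] with $r$-singular value $\lambda\neq0$ correspond to tuples with $\langle X,X\rangle=\lambda^2$.

**Definition 2.** A tuple is

- *reduced* if its terms are pairwise non-proportional;
- *irredundant* if $x_1^{\hat\imath},\dots,x_r^{\hat\imath}$ are linearly independent for each $i$;
- *regular* if the sum $\mathfrak gx_1+\dots+\mathfrak gx_r$ is direct.

If $X$ has rank $r$, the tuple is irredundant, since a relation among the $x_j^{\hat\imath}$ would allow one term to be absorbed in the others.

**1.2. Motivation.** A generic tensor has finitely many $1$-singular tuples, all simple, by Friedland and Ottaviani [10]; see also Hu [13]. Qi and Comon [15, Theorem 21] state the same for the normalized $r$-singular tuples with nonzero singular value, whenever the Segre variety is not $r$-defective. Some restriction is needed: if $x$ is $1$-singular, then $(tx,(1-t)x)$ is $2$-singular for all $t\ne0,1$. The substantial question concerns tuples without such redundancy.

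Draisma, Horobeţ, Ottaviani, Sturmfels and Thomas [7] prove generic finiteness of the critical points on the smooth locus of any variety. For secant varieties this accounts for the regular tuples, but not for the others. The non-regular tuples form the Terracini loci, which Ballico, Bernardi and Santarsiero [2] describe for at most three points of a Segre variety.

For complex tensors and the Hermitian norm, Qi, Michałek and Lim [17] show that the best approximation of a generic tensor avoids any given proper subvariety. They also show that this principle fails over $\mathbb R$. Nonnegative approximations are treated in [15, 16]. I know of no earlier result that controls the non-regular critical tuples of a generic tensor for general $r$.

**1.3. Contributions.** Section 2 records what holds for every $r$, defective or not. Its arguments are standard. The main results are stated in Section 3.

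Theorem 7 proves generic finiteness and simplicity of the irredundant tuples for $r<d_1$. It also shows that this bound is sharp in every format of order three. Theorem 8 treats reduced tuples in cubical formats. It places the threshold at $N^{1/2+o(1)}$ as the order and the dimension tend to infinity. Corollary 10 applies both theorems to real approximations. The proofs occupy Sections 4 and 5. For $n\ge4$ the exact thresholds are not determined.

## 2. SINGULAR TUPLES OF ARBITRARY LENGTH

If $R$ is singular at $x$, define its Hessian on $\mathfrak gx$ by
$$H_x^R(\xi x,\eta x)=R(\xi\eta x),\qquad \xi,\eta\in\mathfrak g.$$
Since $[\xi,\eta]\in\mathfrak g$, this is a well-defined symmetric form. For curves $x(t)\in S$ and $z(t)\in\mathfrak gx(t)$ with $x(0)=x$,
$$R(z'(0))=H^R_x(z(0),x'(0)).\tag{2.1}$$

As in [7, 10], we use an incidence variety:
$$I=\{(x,R)\in S^r\times V^*: R\text{ is singular at every }x_j\}.$$
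The fibre over $T$ of the map $(x,R)\mapsto R+\sum_j x_j$ is the scheme of $r$-singular tuples of $T$. A component of $I$ is *dominant* if its image is dense in $V$.

**Lemma 3.** *Let $I_0$ be an irreducible component of $I$, and $W$ the closure of its projection to $V^*$. At a general point of $I_0$, every $x_j$ lies in $(T_RW)^\perp$. Thus $(x,R)\mapsto(R,\sum_jx_j)$ maps $I_0$ into the conormal variety of $W$. Its image is dense there if $I_0$ is dominant.*

*Proof.* Differentiate $R(x_j)=0$ along $I_0$. Since $R$ is singular at $x_j$, every variation of $R$ annihilates $x_j$. At a general point these variations fill $T_RW$. The last assertion holds because the conormal variety is irreducible of dimension $N$. $\square$

**Lemma 4.** *Let $U\subset S^r$ be Zariski open. Suppose that every dominant component of $I|_U$ contains a point at which*
$$z_j\in\mathfrak gx_j,\quad \sum_jz_j=0,\quad H^R_{x_j}(z_j,\cdot)=0\ \text{ for all }j\quad\Longrightarrow\quad z=0.\tag{2.2}$$
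*Then a generic $T$ has finitely many $r$-singular tuples in $U$, all simple. They avoid any prescribed closed subset of $I|_U$ that contains no dominant component.*

*Proof.* By (2.1), condition (2.2) says that the $r(D+1)$ equations of $I$ have independent differentials. Hence each dominant component has dimension $N$, and the scheme $I$ is smooth at its general point. Proper closed subsets of these components have dimension less than $N$, so they miss the fibre over a generic $T$. Generic smoothness shows that this fibre is finite and reduced. $\square$

The next lemma is the usual dominance argument for the correspondence of [7].

**Lemma 5.** *Let $P$ be a smooth irreducible variety over $\mathbb R$ with Zariski dense real points, and $\psi:P\to V$ a real morphism whose differential has constant rank. On the vector bundle $\{(p,R):R\perp\operatorname{im}d\psi_p\}$, the map $(p,R)\mapsto\psi(p)+R$ is dominant.*

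*Proof.* At $(p,0)$ with $p$ real, its differential has image $\operatorname{im}d\psi_p+(\operatorname{im}d\psi_p)^\perp=V$. $\square$

**Proposition 6.** *Let $r$ be arbitrary.*

1. *Every tensor has finitely many normalized $r$-singular values.*
2. *The $r$-singular tuples of a generic tensor have only finitely many sums.*
3. *A generic tensor has finitely many regular $r$-singular tuples, all simple. They avoid any prescribed proper closed subset of $S^r$.*

*Proof.* At a singular tuple, $\langle T-X,T-X\rangle=\langle T,T\rangle-\langle X,X\rangle$. A regular function on a smooth complex variety has finitely many critical values, which gives (1). Compare the symmetric case in [3].

By Lemma 3, the pairs $(R,X)$ lie in a variety of dimension at most $N$, which gives (2).

Over the regular tuples, $I$ is a vector bundle and (2.2) holds. So (3) follows from Lemma 4. $\square$

Part (1) excludes the cofinite alternative left open in [15, Proposition 19].

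## 3. FINITENESS THRESHOLDS

**Theorem 7.** *Let $T\in V$ be generic.*

1. *If $r<d_1$, then $T$ has finitely many irredundant $r$-singular tuples, all simple. They are regular, with one possible exception: when $n=3$ and $r=d_1-1\geq2$, there may also be tuples whose factors in one mode are all proportional.*
2. *If $n=3$ and $d_1\le r\le d_2$, then $T$ has infinitely many $r$-singular tuples with a common sum $X$, where $X$ has rank $r$ and $\langle X,X\rangle\ne0$.*

Recall Kruskal's theorem [14]: an $r$-term decomposition of order three is unique if the Kruskal ranks of its factor matrices add up to at least $2r+2$. It shows that the values of $r$ in (2) are not defective. Thus [15, Theorem 21] fails in every format of order three, even for tuples whose sum has rank $r$.

**Theorem 8.** *Let $d_1=\dots=d_n=d$, and let $T\in V$ be generic.*

1. *Let $m$ be an integer with $0\le m\le(n-3)/2$, and put $\varepsilon=\frac12-\frac{m+1}n$. If*
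$$r\le\frac{\varepsilon^{m+1}}{n2^n}\,d^m,$$
*then $T$ has finitely many reduced $r$-singular tuples, all regular and simple.*
2. *If $r\ge d^{\lfloor n/2\rfloor}+nd^2/2$, then $T$ has infinitely many reduced $r$-singular tuples.*

Let $r^*(n,d)$ be the least $r$ for which it is false that a generic tensor has finitely many reduced $r$-singular tuples, all simple.

**Corollary 9.** *We have*
$$(2n)^{-n}d^{\lfloor(n-3)/2\rfloor}<r^*(n,d)<d^{\lfloor n/2\rfloor}+nd^2/2+1.$$
*Moreover $\log r^*(n,d)/\log N\to\frac12$ as $\min(n,d)\to\infty$.*

*Proof.* For $m=\lfloor(n-3)/2\rfloor$ we have $\varepsilon\ge1/(2n)$ and $n2^n\le(2n)^{n-m-1}$. This gives the lower bound, and Theorem 8(2) gives the upper bound. For the limit, fix a small $\eta>0$ and take $m=\lfloor(\frac12-\eta)n\rfloor-1$. Then $\varepsilon\ge\eta$, so $\log r^*\ge m\log d-O_\eta(n)$. $\square$

**Corollary 10.** *Let $r$ satisfy the hypothesis of Theorem 7(1) or of Theorem 8(1), and let $T$ be a generic real tensor. If $T$ has a best approximation of real rank at most $r$, then that approximation is unique and has a unique $r$-term decomposition up to order. At this decomposition, the Hessian of the squared error on the real points of $S^r$ is positive definite.*

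*Proof.* A generic point has a unique nearest point in a closed semi-algebraic set [11]. Applied to the closure of the tensors of real rank at most $r$, this gives uniqueness of the approximation $X$.

A flattening shows that $T$ has rank greater than $r$. So $X$ has real rank exactly $r$, since otherwise adding a multiple of a coordinate tensor would reduce the error. Every real $r$-term decomposition of $X$ is therefore an irredundant, hence reduced, $r$-singular tuple. There are finitely many, and all are simple. The exception in Theorem 7(1) cannot occur, because a real matrix of rank $r\ge2$ has infinitely many real $r$-term decompositions.

The tuple is thus regular, and by Proposition 6(3) it avoids any prescribed proper closed set. We may therefore assume that the modes split into three groups with linearly independent factors in each group. For Theorem 8(1), use groups of sizes $m$, $m$ and $n-2m$, as in [5]. Kruskal's theorem gives uniqueness, the case $r=1$ being trivial. Finally, the Hessian at a nondegenerate minimum is positive definite. $\square$

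This Hessian condition is the hypothesis of Uschmajew's local convergence theorem for alternating least squares [18].

## 4. PROOF OF THEOREM 7

For a tuple $x\in S^r$, let $A_i$ be the span of $u_{i,1},\dots,u_{i,r}$. Put
$$m_i=\dim A_i,\qquad\delta_i=r-m_i,\qquad q=r(D+1)-\dim\sum_j\mathfrak gx_j.$$
The main step is a bound on $q$ in terms of the $\delta_i$.

**Lemma 11.** *Every irredundant tuple satisfies $q\le\sum_i\delta_i(\delta_i+1)$.*

*Suppose in addition that, for each $i$, any $m_i$ of the vectors $u_{i,j}$ are independent. If equality holds and $q>0$, then $n=3$ and $(\delta_1,\delta_2,\delta_3)$ is a permutation of $(r-1,0,0)$.*

*Proof.* Put $K_j=\mathfrak gx_j\cap\sum_{l\ne j}\mathfrak gx_l$. Let $O_j$ be the set of modes $i$ for which $u_{i,j}$ lies in the span of the other $u_{i,l}$. Deleting $x_j$ lowers $q$ by $\dim K_j$. It lowers $\delta_i$ by one for $i\in O_j$ and leaves the other $\delta_i$ unchanged. By induction on $r$, it suffices to find $j$ with
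$$\dim K_j\le2\sum_{i\in O_j}\delta_i.\tag{4.1}$$

We use two observations. First, project a relation $\sum_{l,i}v_{i,l}\otimes x_l^{\hat\imath}=0$ to $V_i/A_i$ in mode $i$. Irredundancy gives $v_{i,l}\in A_i$. Hence $K_j\subset\bigotimes_i A_i$.

Second, fix three modes $a,b,c$ and disjoint sets $P_a,P_b,P_c$ of indices different from $j$, with union $P$. Suppose that for each $i\in\{a,b,c\}$ there is $f_i\in V_i^*$ with $f_i(u_{i,j})=1$ and $f_i(u_{i,l})=0$ for $l\notin P_i\cup\{j\}$. We claim that
$$x_j\notin K_j,\qquad K_j\subset\sum_{i\in\{a,b,c\}}\operatorname{span}\{u_{i,l}:l\in P\setminus P_i\}\otimes x_j^{\hat\imath},\tag{4.2}$$
so that $\dim K_j\le2|P|$.

In the remaining modes choose any $f_i$ with $f_i(u_{i,j})=1$. Write an element of $K_j$ as $\lambda x_j+\sum_i v_i\otimes x_j^{\hat\imath}$ with $f_i(v_i)=0$. The form $\bigotimes_i f_i$ is singular at every $x_l$ with $l\neq j$, because two of its factors vanish there. Hence $\lambda=0$. The form stays singular at these points if we replace one $f_i$ with $i\notin\{a,b,c\}$ by an arbitrary form, so $v_i=0$ for such $i$. It also stays singular if we replace $f_a$ by any form vanishing on the $u_{a,l}$ with $l\in P_b\cup P_c$. So $v_a$ lies in their span, and likewise for $b$ and $c$. This proves (4.2).

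*Case 1: $\delta_a+\delta_b+\delta_c<r$ for some three modes.* We use the exchange argument of matroid partition [8]. Choose index sets $B_a,B_b,B_c$ of bases of $A_a,A_b,A_c$ whose common intersection is as small as possible. By hypothesis this intersection contains some index $j$.

Let $f_i$ be the coordinate of $u_{i,j}$ in the basis $B_i$, and put $P_i=\{l\ne j:f_i(u_{i,l})\ne0\}$. Then $P_i$ is disjoint from $B_i$, so $|P_i|\le\delta_i$. Also $P_i$ is empty if $i\notin O_j$. If $l\in P_a\cap P_b$, exchanging $j$ for $l$ in $B_a$ would make the intersection smaller. So the $P_i$ are disjoint, and (4.2) gives (4.1).

*Case 2: $\delta_a+\delta_b+\delta_c\ge r$ for every three modes.* Take any $j$.

If two modes $a,b$ lie outside $O_j$, apply (4.2) with $P_a=P_b=\emptyset$, and with $f_c$ chosen as above from a basis containing $u_{c,j}$.

If all modes lie in $O_j$, averaging over triples gives $\sum_i\delta_i\ge nr/3$. By the first observation,
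$$\dim K_j\le1+\sum_i(m_i-1)=nr-\sum_i\delta_i-(n-1)<2\sum_i\delta_i.$$

Finally, suppose that exactly one mode $a$ lies outside $O_j$, and pick two other modes $b,c$. Choose $f_a$ equal to $1$ on $u_{a,j}$ and to $0$ on the other $u_{a,l}$. Contraction with $f_a$ has a kernel of dimension at most $m_a-1$ on $K_j$. It maps $K_j$ into $G=\operatorname{span}\{x_l^{\hat a}:l\ne j\}$. Its image is killed by the projection to $V_b/\mathbb Cu_{b,j}$ and $V_c/\mathbb Cu_{c,j}$ in modes $b$ and $c$.

Take bases $B_b,B_c$ containing $j$. The $x_l^{\hat a}$ with $l\in B_b\cap B_c\setminus\{j\}$ remain independent under this projection, and there are at least $r-1-\delta_b-\delta_c$ of them. So the projection has a kernel of dimension at most $\delta_b+\delta_c$ on $G$. Since $m_a\le\delta_b+\delta_c$, we get
$$\dim K_j\le m_a-1+\delta_b+\delta_c<2(\delta_b+\delta_c).$$
This completes the proof of the inequality.

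*Equality.* Under the additional hypothesis, $O_j=\{i:\delta_i>0\}$ for every $j$. Equality forces $\dim K_j\ge2\sum_i\delta_i$ for every $j$. In Case 2 at most one $\delta_i$ vanishes, because each $\delta_i\le r-1$. The estimates obtained there are then strict, so we are in Case 1.

Now (4.2) applies to any $j$ and to any disjoint sets $P_a,P_b,P_c$ of sizes $\delta_a,\delta_b,\delta_c$. Its inclusion must be an equality, and $\delta_i=0$ in all other modes. If $\delta_b+\delta_c>0$, any $l\ne j$ can be placed in $P_b\cup P_c$. Hence $u_{a,l}\otimes x_j^{\hat a}\in K_j$ for all $l\ne j$. If also $\delta_a>0$, this gives $x_j\in K_j$, a contradiction.

So only one $\delta_i$ is positive, say $\delta_b$. Then $K_j$ contains the $2(r-1)$ independent tensors $u_{a,l}\otimes x_j^{\hat a}$ and $u_{c,l}\otimes x_j^{\hat c}$ with $l\neq j$. Thus $\delta_b=r-1$. If $n\ge4$, three modes have $\delta_i=0$, and (4.2) gives $K_j=0$. Hence $n=3$. $\square$

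The exceptional tuples are governed by the problem of making several matrices simultaneously zero on the diagonal; compare [6, 9]. We need only a local computation.

Let $B,C$ have bases $b_1,\dots,b_k$ and $c_1,\dots,c_k$, and put $M=\sum_j b_j\otimes c_j$. The ordered $k$-term decompositions of $M$ form a manifold of dimension $k(k-1)$, the quotient of $GL_k$ by the diagonal matrices. Its tangent vectors at the given decomposition are
$$\kappa_j(\alpha)=\sum_{l\ne j}(\alpha_{jl}\,b_l\otimes c_j-\alpha_{lj}\,b_j\otimes c_l),\qquad 1\le j\le k,$$
and they satisfy $\sum_j\kappa_j(\alpha)=0$. For $1\le o\le k$, the forms $\rho_o=b_o^*\otimes\sum_{l\ne o}c_l^*$ satisfy
$$\rho_o(b_j\otimes c_j)=0\ \text{ for all }j,\qquad\rho_o(\kappa_j(\alpha))=\alpha_{jo}\ \text{ for }j\ne o.\tag{4.3}$$

*Proof of Theorem 7(1).* Let $I_0$ be a dominant component over the irredundant tuples. Let $Z$ be the closure of its projection to $S^r$, and let $m_i,\delta_i,q$ be the invariants of a general point of $Z$.

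The tuples with these $m_i$ form an irreducible determinantal stratum of codimension $\sum_i\delta_i(d_i-m_i)$. Since $d_i-m_i\ge\delta_i+1$, Lemma 11 gives
$$N\le\dim I_0\le N+q-\operatorname{codim}Z\le N+\sum_i\delta_i(\delta_i+1)-\sum_i\delta_i(d_i-m_i)\le N.$$
Equality holds throughout. So $Z$ is the closure of the stratum, and $I_0$ contains the whole fibre of $I$ over its general point. Moreover $d_i=r+1$ whenever $\delta_i>0$. If $q=0$, the general tuple is regular and (2.2) holds.

Otherwise Lemma 11 shows that $n=3$ and that, up to the order of the modes, $x_j=u\otimes b_j\otimes c_j$. Here the $b_j$ are independent, the $c_j$ are independent, and the first space has a basis $u,w_1,\dots,w_r$. Since $q=r(r-1)$, the relations among the tangent spaces are exactly the tuples $z_j=u\otimes\kappa_j(\alpha)$.

Take $k=r$ in (4.3), extend the $\rho_o$ to the last two modes, and put $R=\sum_ow_o^*\otimes\rho_o$. This form is singular at every $x_j$, and
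$$H^R_{x_j}(z_j,\,w_o\otimes b_j\otimes c_j)=\alpha_{jo}\qquad(j\ne o).$$
So (2.2) holds at this point of $I_0$. Lemma 4 completes the proof. $\square$

*Proof of Theorem 7(2).* Put $k=d_1$. Consider
$$X=u\otimes M+\sum_{j=k+1}^ra_j\otimes b_j\otimes c_j,$$
where $M$ is a matrix of rank $k$ with column space $B$ and row space $C$. For general parameters, the $b_j$ are independent modulo $B$, the $c_j$ are independent modulo $C$, and $\langle X,X\rangle\ne0$. The flattening in mode 2 shows that $X$ has rank $r$.

The differential of this parametrization has image
$$\mathcal T=V_1\otimes M+u\otimes(B\otimes V_3+V_2\otimes C)+\sum_{j>k}\mathfrak g(a_j\otimes b_j\otimes c_j).$$
Complete $u$ to a basis $u,w_1,\dots,w_{k-1}$ of $V_1$. A form $R\perp\mathcal T$ induces $k-1$ forms $R(w_o\otimes\cdot)$ on $B\otimes C$, all annihilating $M$. Every such collection occurs. Indeed, extend the given forms by zero on complements of $B$ and $C$ that contain the $b_j$ and $c_j$ with $j>k$.

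If $M=\sum_{j\le k}y_j$ is a decomposition whose terms are annihilated by these $k-1$ forms, then $R$ is singular at every $u\otimes y_j$. We then obtain an $r$-singular tuple of $X+R$ with sum $X$.

It suffices to impose the $(k-1)^2$ equations $R(w_o\otimes y_j)=0$ with $j\ne o$, since the equation with $j=o$ follows by summation. For the forms $\rho_1,\dots,\rho_{k-1}$, (4.3) gives a solution at which these equations have independent differentials. For all nearby forms, the solutions therefore contain a manifold of dimension $k(k-1)-(k-1)^2=k-1>0$. Having infinitely many solutions is a constructible condition, so it holds for general $R\perp\mathcal T$. By Lemma 5, a generic tensor is of the form $X+R$ with such an $R$. $\square$

## 5. PROOF OF THEOREM 8

Throughout this section $d_i=d$ and $e=d-1$. The parameters $m,\varepsilon$ are those of Theorem 8(1). We study the conormal spaces of Lemma 3 through their second fundamental forms, as is classical for degenerate Gauss maps and contact loci [1, 4].

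**Definition 12.** A *contact family of size $s$* is a connected complex submanifold $W\subset V^*$, together with holomorphic maps $x_1,\dots,x_s:W\to S$, such that for each $R\in W$:

- the $x_j$ form a basis of $L=(T_RW)^\perp$;
- $R$ is singular at every $x_j$.

**Proposition 13.** *If $s\le2^{-n}(\varepsilon d)^{m+1}$, then the tuple $(x_1,\dots,x_s)$ of a contact family is regular on a dense open subset of $W$.*

We first construct a module from the Hessians. We then find a term that moves in many directions while a subspace of $L$ stays fixed. This will allow us to split that term off and use induction.

It is enough to prove regularity at one point, so we may shrink $W$. The subspaces $\mathfrak gL$, $Q_0$, $L_0$, $\mathfrak g L_0$ and $\mathfrak g^2L_0$ used below are constructible functions of $(R,x_1,\dots,x_s)$. The Zariski closure of the set of these points is irreducible. After shrinking, the subspaces therefore form holomorphic bundles, and each constructible condition we use holds either everywhere or nowhere on $W$.

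**5.1. The Hessian module.** Put
$$\mathcal R=(\mathfrak gL)^\perp,\qquad Q=\mathfrak gL/L,\qquad Q^*=L^\perp/\mathcal R,\qquad H_j=H^R_{x_j}.$$
Let $T_j=\mathfrak gx_j/(\mathfrak gx_j\cap L)\subset Q$. Differentiating $R(\xi x_j)=0$ in a direction $\alpha\in T_RW=L^\perp$ gives
$$\alpha(z)=-H_j(z,\partial_\alpha x_j),\qquad z\in\mathfrak gx_j.\tag{5.1}$$
Hence $\ker H_j\subset L$. Conversely, for every $R'\in\mathcal R$, the kernel of $H^{R'}_{x_j}$ contains $\mathfrak gx_j\cap L$. So $H_j$ induces a nondegenerate form on $T_j$, and there are self-adjoint operators $\Theta_{R'}$ on $T_j$ defined by
$$H_j(\Theta_{R'}z,\cdot)=H^{R'}_{x_j}(z,\cdot).$$

A *module* will mean a finite-dimensional vector space with operators indexed by $\mathcal R$. The dual module carries the transposed operators. If $M\subset T_j$ is a submodule, so is its orthogonal complement $M^\perp$.

**Lemma 14.** *The operators $\Theta_{R'}$ extend to $Q$, making every $T_j$ a submodule. The map $v_j:Q^*\to T_j$ sending $\alpha$ to the class of $\partial_\alpha x_j$ is a module homomorphism.*

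*Proof.* A relation among elements of the $T_j$ lifts to a relation $\sum_j z_j=0$ with $z_j\in\mathfrak gx_j$. Since $\dim\mathfrak gL$ is constant, it extends holomorphically to nearby points of $W$. Differentiate it along $\alpha$ and apply $R'$. By (2.1) and (5.1),
$$0=\sum_jH^{R'}_{x_j}(z_j,\partial_\alpha x_j)=-\alpha\Big(\sum_j\Theta_{R'}z_j\Big).$$
As $\alpha$ is arbitrary, $\sum_j\Theta_{R'}z_j=0$ in $Q$. This proves the first assertion. The second follows from (5.1) and self-adjointness. $\square$

**5.2. A distinguished term.**

**Lemma 15.** *After renumbering the terms, there are a simple module $\sigma\cong\sigma^*$ with $\dim\sigma\ge2$, and a set $J$ of more than $n/2$ modes, with the following properties.*

1. *Every submodule of $T_1$ that does not have $\sigma$ as a composition factor has codimension greater than $(m+\frac52)e$.*
2. *If $\sigma$ is a composition factor of $T_l$, then $x_l$ and $x_1$ have proportional factors in every mode of $J$.*

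*Proof.* Put $p=\lceil\varepsilon e\rceil$. For a term $x_j$, write
$$E=\mathfrak gx_j/\mathbb Cx_j=\bigoplus_iE_i,\qquad E_i=V_i/\mathbb Cu_{i,j}.$$
For a subspace $M\subset E$, let $M_i\subset E_i$ consist of the $i$-th components of those vectors of $M$ whose earlier components vanish. Then $\dim M=\sum_i\dim M_i$. Call the mode $i$ *large* for $M$ if $\dim M_i\ge p$. Since $n(p-1)<(\frac n2-m-1)e$, a subspace with at most $b$ large modes satisfies
$$\dim M<(b+\tfrac n2-m-1)e.\tag{5.2}$$
A tilde will denote the preimage in $E$ of a subspace of $T_j$.

Let $\Lambda_j$ be the sum of all submodules of $T_j$ of dimension at most $D/2$. Choose a nonempty finite family of such submodules $M$ with sum $\Lambda_j$. Make a list, for all $j$, of the spaces $\widetilde{M^\perp}$ for these $M$, together with $\widetilde\Lambda_j$ and $\widetilde{\Lambda_j^\perp}$.

Now choose general surjections $\pi_i:V_i\to\mathbb C^{p+1}$. Then $\pi_iu_{i,j}\ne0$. Also, for every listed space and every mode $i$ large for it, the corresponding subspace of $E_i$ maps onto $\mathbb C^{p+1}/\mathbb C\pi_iu_{i,j}$.

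Since $p+1\ge\varepsilon d$, the bound on $s$ gives
$$s\binom n{m+1}(p+1)^{n-m-1}<(p+1)^n.$$
So some nonzero form $\Phi$, pulled back through $\bigotimes_i\pi_i$, annihilates $\mathfrak g^{n-m-1}L$. Let $t\ge n-m$ be least such that $\Phi(\mathfrak g^tL)\ne0$. The formula
$$f_j(\xi_1x_j,\dots,\xi_tx_j)=\Phi(\xi_1\cdots\xi_tx_j)$$
defines a symmetric $t$-linear form on $E$. Renumber so that $f=f_1\ne0$.

Call a symmetric multilinear form on $E$ *admissible* if it factors through the maps induced by the $\pi_i$ and vanishes whenever two arguments lie in the same $E_i$. The form $f$ and its contractions are admissible. We use the following fact.

$(*)$ *A nonzero admissible form $g$ of degree $k\geq1$ has a set $J(g)$ of $k$ modes with this property. If $M$ is listed and $J'\subset J(g)$ consists of modes large for $M$, then $g(w)\ne0$ for some choice of $w_i\in M$ for $i\in J'$ and $w_i\in E_i$ for $i\in J(g)\setminus J'$.*

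To prove it, consider the sets of $k$ modes for which $g$ is nonzero on the product of the corresponding $E_i$. Let $J(g)$ be one with the largest sum of indices. For $i\in J'$, take $w_i\in M$ with zero components before mode $i$. By maximality, only the $i$-th component of $w_i$ contributes to $g(w)$. Its projection can be prescribed arbitrarily, which proves $(*)$.

In particular, if $g$ vanishes whenever one argument lies in a listed space, that space has at most $n-k$ large modes.

The forms $R'=\Phi\circ\xi_1\cdots\xi_{t-2}$ belong to $\mathcal R$, and
$$H^{R'}_{x_j}=f_j(\xi_1x_j,\dots,\xi_{t-2}x_j,\cdot,\cdot).\tag{5.3}$$
Hence $f(\widetilde M,\widetilde{M^\perp},\cdot,\dots,\cdot)=0$ for every submodule $M\subset T_1$.

Let $M$ be one of the chosen submodules, and let $v\in\widetilde M$. If $f(v,\cdot,\dots,\cdot)\ne0$, then $\widetilde{M^\perp}$ has at most $m+1$ large modes. By (5.2), its dimension is less than $D/2$. But its dimension is $D-\dim M\ge D/2$. So $f(v,\cdot,\dots,\cdot)=0$.

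It follows that $f$ vanishes whenever an argument lies in $\widetilde\Lambda$, where $\Lambda=\Lambda_1$. Thus $\widetilde\Lambda$ has at most $m$ large modes. Putting $P=\Lambda^\perp$, we obtain from (5.2)
$$\dim\widetilde\Lambda<(\tfrac n2-1)e,\qquad\dim P=D-\dim\widetilde\Lambda>(\tfrac n2+1)e\ge(m+\tfrac52)e.$$

For any submodule $M\subset T_1$, either $M$ or $M^\perp$ has dimension at most $D/2$. So either $M\subset\Lambda$ or $M\supset P$. Therefore
$$\sigma=P/(P\cap\Lambda)$$
is simple, of dimension greater than $2e$. The form $H_1$ identifies it with its dual. A submodule without the factor $\sigma$ cannot contain $P$, so it lies in $\Lambda$. This proves (1).

Put $J=J(f)$, so that $|J|\ge n-m>n/2$. By (5.2), $\widetilde P$ has at least $m+3$ large modes. At least three of them lie in $J$.

Suppose that $x_l$ and $x_1$ have non-proportional factors in a mode $i\in J$. Choose two modes $a,b\in J\setminus\{i\}$ that are large for $\widetilde P$. By $(*)$, there are $v,v'\in\widetilde P$ and $w_c\in E_c$, for $c\in J\setminus\{a,b\}$, with $f(v,v',w)\ne0$. Choose $\xi_c\in\operatorname{End}(V_c)$ such that $\xi_cx_1$ represents $w_c$. We can also arrange that $\xi_ix_l=0$.

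Let $R'=\Phi\circ\prod_c\xi_c$. By (5.3), $\Theta_{R'}$ is zero on $T_l$, whereas $H_1(\Theta_{R'}P,P)\ne0$. So $\Theta_{R'}$ is nonzero on $\sigma$, and $\sigma$ is not a composition factor of $T_l$. This proves (2). $\square$

There are finitely many choices for the distinguished index and for $J$, and $\sigma$ is determined by the index. After shrinking $W$, the same choices work everywhere.

**5.3. A fixed subspace.** Let $Q_0$ be the largest submodule of $Q$ without the composition factor $\sigma$, and let $\mathcal F\subset Q^*$ be its annihilator. Every nonzero submodule of $Q/Q_0$ has the factor $\sigma$. By duality,
$$\text{every nonzero quotient of }\mathcal F\text{ has the composition factor }\sigma.\tag{5.4}$$
We also write $\mathcal F$ for its preimage in the tangent bundle of $W$.

For $X=\sum_j c_jx_j\in L$, put $C_X=\sum_j c_jv_j:Q^*\to Q$. This is a module homomorphism. For a section $X$ of $L$, the vector $C_X\alpha$ is the class of $\partial_\alpha X$. The form
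$$B_X(\alpha,\beta)=\beta(C_X\alpha)=-\sum_jc_jH_j(v_j\alpha,v_j\beta)$$
is symmetric, and the module operators are self-adjoint for it. Define
$$L_0=\{X\in L:B_X(\mathcal F,\mathcal F)=0\}.$$

**Lemma 16.**

1. *If $X$ is a section of $L_0$ and $\alpha\in\mathcal F$, then $\partial_\alpha X\in L_0$.*
2. *We have $x_l\in L_0$ if $\sigma$ is not a composition factor of $T_l$, and also if $x_l\in\mathfrak gL_0$.*
3. *We have $x_1\notin\mathfrak g^2L_0$.*

*Proof.* (1) The module $C_X\mathcal F$ is a quotient of $\mathcal F$ contained in $Q_0$. By (5.4) it is zero. Thus $\partial_\alpha X\in L$ for $\alpha\in\mathcal F$, and $B_X(\mathcal F,Q^*)=0$.

For vector fields $\alpha,\beta,\gamma$ in $\mathcal F$, put
$$\tau(\alpha,\beta,\gamma)=B_{\partial_\alpha X}(\beta,\gamma)=\gamma(\partial_\beta\partial_\alpha X).$$
This is symmetric in $\beta,\gamma$. It is also symmetric in $\alpha,\beta$, because $B_X([\alpha,\beta],\gamma)=0$. So $\tau$ is a symmetric trilinear form on the module $\mathcal F$, and any module operator can be moved from one argument to another. For two such operators,
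$$\tau(\Theta\Theta'\alpha,\beta,\gamma)=\tau(\alpha,\Theta\beta,\Theta'\gamma)=\tau(\Theta'\Theta\alpha,\beta,\gamma).$$
The operators therefore commute on the quotient module $\mathcal F/\ker\tau$, whose composition factors then have dimension one. Since $\dim\sigma\ge2$, (5.4) gives $\tau=0$. This is (1).

(2) In the first case $T_l\subset Q_0$, so $v_l(\mathcal F)=0$ by (5.1).

For the second case, let $X$ be a section of $L_0$ and differentiate $R(\xi X)=0$ along $\beta\in\mathcal F$. This gives $\beta(\xi X)=-R(\xi\partial_\beta X)=0$. So $\mathcal F$ annihilates $\mathfrak gL_0$. If $x_l\in\mathfrak gL_0$ on $W$, then (1) gives $\partial_\alpha x_l\in\mathfrak gL_0$ for $\alpha\in\mathcal F$. Hence $B_{x_l}(\mathcal F,\mathcal F)=0$.

(3) After shrinking, the map $R\mapsto L_0(R)$ has constant rank. By (1), the tangent spaces of its level manifolds contain $\mathcal F$. By (5.1), $v_1(\mathcal F)=(Q_0\cap T_1)^\perp$. This space has dimension greater than $(m+\frac52)e$, by Lemma 15(1).

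Suppose that $x_1\in\mathfrak g^2L_0$ on $W$. Moving along a level manifold, we find a submanifold of $\prod_i\mathbb PV_i$, of dimension greater than $(m+\frac52)e$, that lies in the projectivization of one fixed space $\mathfrak g^2L_0$.

Let $M$ be its tangent space at a point, and put $\lambda_i=\dim M_i$ as in Lemma 15. General projections $V_i\to\mathbb C^{\lambda_i+1}$ map a neighbourhood of that point onto an open subset of $\prod_i\mathbb P^{\lambda_i}$. Hence $\dim\mathfrak g^2L_0\ge\prod_i(1+\lambda_i)$. We have $0\le\lambda_i\le e$ and $\sum_i\lambda_i>(m+\frac52)e$. Concavity of the logarithm gives
$$\dim\mathfrak g^2L_0\ge d^{m+2}(1+e/2)>d^{m+3}/2.$$
This contradicts $\dim\mathfrak g^2L_0\le s\binom n2d^2<d^{m+3}/2$. $\square$

*Proof of Proposition 13.* We use induction on $s$, the case $s=0$ being trivial. By Lemma 16(3), at any given point there is a form $\Psi$ with $\Psi(\mathfrak g^2L_0)=0$ and $\Psi(x_1)=1$.

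For a set $J'$ of modes, let $\mathfrak n_{J'}$ be spanned by the endomorphisms of $V_i$, $i\in J'$, that kill $u_{i,1}$ and have image in $\mathbb Cu_{i,1}$. Suppose that $x_a$ shares its factors in $J'$ with $x_1$. For $\xi\in\mathfrak n_{J'}$ and $z\in\mathfrak gx_a$, we can write $\xi z=(\xi|z)\,x_a$ with a scalar $(\xi|z)$. This pairing identifies $\mathfrak n_{J'}$ with the dual of $\bigoplus_{i\in J'}E_i$.

We first show that $x_l\in L_0$ for every $l\ne1$. By Lemmas 15(2) and 16(2), every term outside $L_0$ shares its factors in $J$ with $x_1$, throughout $W$. Consequently $\xi L\subset\xi L_0$ for $\xi\in\mathfrak n_J$.

Suppose that $x_l\notin L_0$ with $l\neq1$. It differs from $x_1$ in some mode $c\notin J$. Choose $\zeta\in\operatorname{End}(V_c)$ with $\zeta x_1=x_1$ and $\zeta x_l=0$. For $\xi\in\mathfrak n_J$, the form $\alpha=\Psi\circ\zeta\xi$ annihilates $L$ and $\mathfrak gx_l$. Its restriction to $\mathfrak gx_1$ is $(\xi|\cdot)$.

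By (5.1), $\partial_\alpha x_l\in\ker H_l\subset L$. For every $\eta\in\mathfrak n_J$ we therefore have
$$(\eta|\partial_\alpha x_l)\,x_l\in\eta L\subset\mathfrak gL_0.$$
Lemma 16(2) gives $x_l\notin\mathfrak gL_0$. So $\partial_\alpha x_l$ has zero components in the modes of $J$. The same holds for $\partial_\alpha x_1$, because the two terms share these factors throughout $W$.

On the other hand, (5.1) shows that the linear map $\xi\mapsto\partial_\alpha x_1\bmod\mathbb Cx_1$ is injective. Thus $|J|e\le(n-|J|)e$, contrary to $|J|>n/2$.

Hence $L_0=\operatorname{span}(x_2,\dots,x_s)$. The forms $\Psi$ and $\Psi\circ\xi$, for $\xi\in\mathfrak n_{\{1,\dots,n\}}$, annihilate $\mathfrak gL_0$. Their restrictions span the dual of $\mathfrak gx_1$. Therefore
$$\mathfrak gL=\mathfrak gx_1\oplus\mathfrak gL_0,\qquad L\cap\mathfrak gL_0=L_0.\tag{5.5}$$

Consider the vector bundle of pairs $(R,R')$ with $R\in W$ and $R'\in(\mathfrak gL_0(R))^\perp$, and the map $(R,R')\mapsto R'$. Differentiating $R'(x_l)=0$ for $l\geq2$ shows that the image of its differential is always contained in $L_0(R)^\perp$. At $(R,R)$ that image contains $L^\perp+(\mathfrak gL_0)^\perp$, which equals $L_0^\perp$ by (5.5).

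The map thus has constant rank near $(R,R)$. Its local image is a manifold with conormal spaces $L_0$. A local section turns this manifold, with the terms $x_2,\dots,x_s$, into a contact family of size $s-1$. By induction, $(x_2,\dots,x_s)$ is regular at some point of $W$. By (5.5), so is the full tuple. $\square$

**5.4. Conclusion.**

*Proof of Theorem 8(1).* Let $I_0$ be a dominant component over the reduced tuples. Near a general point, $I_0$ is a product $W\times F$, where $W$ is an open piece of its projection to $V^*$. By Lemma 3, the terms of the tuples over $R$ lie in $L=(T_RW)^\perp$, and their sums fill an open subset of $L$. Hence these terms span $L$, and
$$s=\dim L\le\dim F\le r(D+1)\le rnd\le2^{-n}(\varepsilon d)^{m+1}.$$

Choose a basis $y_1,\dots,y_s$ of $L$ among these terms, and extend it over a smaller $W$ using the product structure. This is a contact family. By Proposition 13, the basis is regular for general $R$.

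Let $x=\sum_l c_ly_l$ be decomposable, and let $\xi\in\operatorname{End}(V_i)$ kill its $i$-th factor. Then $\sum_l c_l\xi y_l=0$. By regularity, $\xi y_l=0$ whenever $c_l\ne0$. As $i$ and $\xi$ are arbitrary, $x$ is proportional to one of the $y_l$.

The terms of a reduced tuple over $R$ are therefore proportional to distinct $y_l$, so that tuple is regular. Thus every dominant component has a regular general point, and Lemma 4 applies. $\square$

*Proof of Theorem 8(2).* Put $h=\lfloor n/2\rfloor+1$ and $c=(n-h)e$. Let $V''$ be the product of the last $h$ modes. Consider $X=u\otimes Y$, where $u$ is decomposable in the first $n-h$ modes and $0\ne Y\in V''$. The tangent space of this family is
$$\mathcal T=u\otimes V''+\mathfrak gu\otimes Y.$$
Complete $u$ to a basis $u,w_1,\dots,w_c$ of $\mathfrak gu$. For $R\perp\mathcal T$, the forms $\rho_o=R(w_o\otimes\cdot)$ range over all collections of $c$ forms on $V''$ that annihilate $Y$. For decomposable $y$, the form $R$ is singular at $u\otimes y$ exactly when all $\rho_o(y)$ vanish.

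For a general pair $(X,R)$, the $\rho_o$ are general, and $Y$ is general in their common kernel $Z$, of dimension $d^h-c$. Let $\Gamma$ be the cone of decomposable tensors in $Z$. It is irreducible of dimension $1+(2h-n)e\ge2$, and it spans $Z$. Here we use the classical fact that a general linear section of an irreducible nondegenerate projective variety, by at most as many hyperplanes as its dimension, is transversal and spans the linear space; it is irreducible if its dimension is positive [12, Lecture 18].

We bound the number of points of $\Gamma$ needed to reach a general point of $Z$. Specialize to $\rho_o=F_o\otimes\ell$, with general forms $F_o$ on the first $h-1$ modes of $V''$ and $0\ne\ell\in V_n^*$. Since $c\le(h-1)e$, the $F_o$ have $r_0=d^{h-1}-c$ linearly independent decomposable common zeros $y_a$, each a transversal intersection point.

Choose $w$ with $\ell(w)\ne0$. The special section is transversal at each $y_a\otimes w$, and its tangent space there contains $y_a\otimes V_n$. These points and tangent spaces deform with the $\rho_o$. So for general $\rho_o$, the sums of $r_0$ points of $\Gamma$ fill a variety of dimension at least $dr_0=d^h-cd$.

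The dimensions of the secant varieties of $\Gamma$ increase strictly until they fill $Z$. Hence
$$r_1=r_0+c(d-1)=d^{h-1}+c(d-2)$$
points suffice. The hypothesis on $r$ gives $r>r_1$. The sum map $\Gamma^r\to Z$ is then dominant, with general fibres of positive dimension, and a general point of such a fibre is a reduced tuple. Tensoring with $u$ gives infinitely many reduced $r$-singular tuples of $X+R$. By Lemma 5, this holds for a generic tensor. $\square$
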